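# The Query Complexity of Robust Two-Stage Optimization with Covariate Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Parys and Bennouna (2022) learn two-stage decisions by adding noise to $N$ observed covariates and reweighting the samples within a divergence ball of radius $r$. Their nominal algorithm solves one second-stage problem per iteration, whereas their robust algorithm solves $N+1$. We determine how far this gap can be closed on worst-case data. Consider normalized convex Lipschitz losses, uniform noise on a cube, $0<r\le1$, and an accuracy $\epsilon$ below a constant multiple of $\sqrt r$. If sample size and covariate dimension are unrestricted, the number of outcomes that must be read to find an $\epsilon$-optimal first-stage decision is $\exp(\Theta(\sqrt r/\epsilon))$, up to a factor polynomial in $1/\epsilon$. The lower bound covers all five divergences in their paper. The upper bound covers the Pearson divergence, and the others when $\epsilon\ge80r$. Furthermore, with covariates of dimension at most $\log_2N$, an accuracy of order $\sqrt r/\log^4N$ can require $\Omega(N/\log^5N)$ reads. Both lower bounds use one fixed affine loss. They persist, with the accuracy squared, for Epanechnikov and tricubic product noise.

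## 1 Introduction

We study decisions taken in two steps. A first-stage decision $z_0\in Z_0$ is fixed at once. A second-stage decision in $Z$ is chosen after a covariate in $\mathbb R^d$ has been seen, and only then is an outcome in $\Xi$ revealed. Given data $(x_i,\xi_i)_{i=1}^N$, Van Parys and Bennouna (2022) keep the second stage from memorizing the samples by perturbing each covariate with noise $h\tilde e$, where $h>0$ and $\tilde e$ has a known density $k$. A measurable plan $z:\mathbb R^d\to Z$ then incurs on sample $i$ the cost
$$L_i(z_0,z):=\mathbb E\left[\ell(z_0,z(x_i+h\tilde e),\xi_i)\right].$$
Their robust formulation minimizes over $Z_0$ the function
$$V(z_0):=\ell_0(z_0)+\inf_z\max_{w\in\mathcal W_r}\frac1N\sum_{i=1}^Nw_iL_i(z_0,z),\tag{1}$$
where $\mathcal W_r:=\{w\in\mathbb R^N_+:\frac1N\sum_iw_i=1,\ \frac1N\sum_i\varphi(w_i)\le r\}$. Their nominal formulation is the case $r=0$. We use the following normalization throughout.

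**Assumption 1.1** (Losses)**.** *The sets $Z_0$ and $Z$ are nonempty, convex and compact, with Euclidean diameter at most one. The functions $\ell_0$ and $\ell(\cdot,\cdot,\xi)$ are convex and $1$-Lipschitz, and $0\le\ell\le1$.*

**Assumption 1.2** (Divergences)**.** *We have $0\le r\le1$. The function $\varphi:\mathbb R_+\to[0,\infty]$ is convex and lower semicontinuous. On $[\frac12,\frac32]$ it is twice differentiable, with $\varphi(1)=\varphi'(1)=0$ and $\frac14\le\varphi''\le16$.*

Subtracting a multiple of $t-1$ from $\varphi(t)$ leaves $\mathcal W_r$ unchanged. Assumption 1.2 therefore covers the Neyman, Pearson, Hellinger, entropy and Burg divergences, which are the five listed by Van Parys and Bennouna (2022, Table 2).

**Computation** For $r=0$, their Algorithm 1 reaches accuracy $\epsilon$ after $O(\epsilon^{-2})$ second-stage solves, whatever $N$ and $d$ may be. For $r>0$, their Algorithm 2 loops over all samples in every iteration. It is natural to try to replace this loop by a small random batch, which is known to work for single-stage robust problems. The obstacle is that the worst-case weight of a sample depends on the plan nearby, which depends on the weights of neighboring samples, and so on. We show that this chain can force any method to explore a large part of the data.

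**Query Model** An algorithm is given the losses, the noise, $\varphi$, $r$ and all covariates, and may compute with them for free. It pays one unit to *read* an outcome $\xi_i$. It may be randomized and adaptive. We call it *$\epsilon$-accurate* if its output satisfies $\mathbb E[V(\hat z_0)]\le\min V+\epsilon$ for all outcomes in $\Xi^N$. Its *cost* is the largest expected number of reads over all such outcomes. Our lower bounds on reads also bound the number of second-stage solves; see Remark 2.4.

**Noise** We call the noise *cubical* if its coordinates are independent and share one of the three compactly supported densities of Van Parys and Bennouna (2022, Table 1). On $(-1,1)$ these are proportional to $1$ (uniform), $1-t^2$ (Epanechnikov) and $(1-|t|^3)^3$ (tricubic), and they vanish elsewhere. We put $\alpha=1$ in the uniform case and $\alpha=2$ in the other two.

### 1.1 Related Work

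Namkoong and Duchi (2016) give stochastic gradient methods for single-stage divergence-robust problems. Levy et al. (2020) show that, for Pearson balls, a number of gradient evaluations polynomial in $1/\epsilon$ and independent of $N$ suffices. Li (2026) proves sample complexity lower bounds governed by the growth of $\varphi$. Those bounds come from rare outcomes with large weights, whereas the adversary in our constructions needs only weights in $[\frac34,\frac54]$. Hu et al. (2020) and Şen et al. (2026) study nested expectations whose depth is part of the problem statement. In (1) there are only two stages, and the effective depth is set by the accuracy.

The closest lower bounds come from sublinear algorithms. Behnezhad et al. (2023) prove a bound $\Delta^{\Omega(1/\epsilon)}$ for local matching algorithms on graphs of sufficiently large degree $\Delta$, and Cohen and Roghani (2026) give a corresponding upper bound for bipartite graphs. There the graph is hidden, while here the covariates are public. Andoni et al. (2019) use graphs of large girth to show that one designated coordinate of the solution of a sparse linear system can require polynomially many probes. Montanaro and Shao (2024) prove exponential classical bounds for single entries of matrix functions. These results do not transfer directly to (1). Every sample has mass $1/N$ and all decisions are bounded, so the difficulty must be spread over the whole data set.

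We borrow several ideas. Harrow et al. (2009) encode circuits in sparse linear systems. The Hadamard transform is the source of query hardness in Aaronson and Ambainis (2018) and Bansal and Sinha (2021). Our moment matching follows Lepski et al. (1999) and Wu and Yang (2019). Lemma 2.7 is in the spirit of the random cluster expansion of Fortuin and Kasteleyn (1972) and of information percolation (Polyanskiy and Wu 2020).

Our upper bound simulates an iterative method locally, as in Parnas and Ron (2007). The method is an optimistic scheme of the kind analyzed by Wang and Abernethy (2018); see also Lan and Zhang (2023). The simulation uses randomized multilevel estimators (Blanchet and Glynn 2015, Asi et al. 2021, Syed and Wang 2023).

### 1.2 Contributions

Noise regularization alone has polynomial cost independent of $N$, and so does Pearson robustness alone. We show that their combination does not. Under Assumptions 1.1 and 1.2 we prove the following statements about worst-case data.

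1. For cubical noise and $\epsilon\le cr^{\alpha/2}$, there are covariates, in a dimension that grows with $\sqrt r/\epsilon^{1/\alpha}$, on which every $\epsilon$-accurate algorithm has cost at least $\exp(c\sqrt r/\epsilon^{1/\alpha})$ (Theorem 2.8).

2. For cubical noise and infinitely many $N$, accuracy $c(\sqrt r/\log^4N)^\alpha$ can require $cN/\log^5N$ reads, with $d\le\log_2N$ (Theorem 2.10). For fixed $r>0$ and $\delta>0$, no method therefore has cost $N^{1-\delta}\operatorname{poly}(d,1/\epsilon)$.

3. For any noise density, $N$ and $d$, cost $(C/\epsilon)^C\exp(C\sqrt r/\epsilon)$ suffices if the divergence is Pearson or if $\epsilon\ge80r$ (Theorem 3.5). In these cases the exponent in the first statement is sharp for uniform noise.

### 1.3 Notation

The letters $c$ and $C$ denote positive absolute constants whose values may change. We write $|\cdot|$ for the Euclidean norm. For $w,f\in\mathbb R^N$ we put $\langle w,f\rangle=\frac1N\sum_iw_if_i$, $\|f\|^2=\langle f,f\rangle$ and $\bar\varphi(w)=\frac1N\sum_i\varphi(w_i)$. The pair $(\tilde\imath,\tilde y)$ consists of a uniform index and its noisy covariate $\tilde y=x_{\tilde\imath}+h\tilde e$. For plans we put $\|z\|^2=\mathbb E|z(\tilde y)|^2$. Either component of $(\tilde\imath,\tilde y)$ can be sampled given the other without reading an outcome.

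## 2 Lower Bounds

All results in this section concern one problem. Let $n=262$, $\varrho=1/(2\sqrt n)$, $Z_0=[0,1]$, $Z=[-\varrho,\varrho]^n$ and $\Xi=[-2,2]^{n+2}$. Write an outcome as $(A,B,D)$ with $A\in\mathbb R^n$, and set
$$\ell_0=0,\qquad\ell(z_0,z,(A,B,D))=\frac12+\frac{A^\top z/\varrho+B+Dz_0}{4n+8}.\tag{2}$$
Assumption 1.1 holds. Throughout the section the noise is cubical and $r>0$. By rescaling the covariates we may take $h=1$.

### 2.1 Network Interpretation

We first show that the adversary in (1) can be made to solve a sparse optimization problem of our choosing.

**Definition 2.1** (Networks)**.** *A* skeleton *is a finite simple graph whose vertices are called* sites *and whose edges are called* links*. Each site owns at most eight* ports*. A link joins one port of each of its endpoints, and each port lies in at most one link. Ports in no link are* free*. The total number of ports is $P$.*

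*A* layout *assigns to each site $g$ a point $x_g\in\mathbb Z^d$. Linked sites must differ by a vector in $\{0,\pm1\}^d$ with between $1$ and $16$ nonzero entries. Any other two sites must differ by at least $2$ in some coordinate.*

*A* network *attaches to each port $p$ data $a_p\in[-1,1]^4$ and $b_p,b_p'\in[-1,1]$. Its payoff at $u\in\mathbb R^P$ is*
$$\Phi(z_0,u):=\sum_p(b_p+z_0b'_p)u_p-\sum_g\Big\|\sum_{p\in g}a_pu_p\Big\|_1-\sum_{\text{links }\{p,p'\}}|u_p-u_{p'}|.$$
*The network is* idle *if $\Phi\le0$ on $[0,1]\times\mathbb R^P$. It is* $\gamma$-active *if $\Phi(0,\cdot)\le0$ and some $\bar u\in[-1,1]^P$ agrees across all links and satisfies $\Phi(z_0,\bar u)\ge\gamma P$ for all $z_0\in[\frac12,1]$.*

Given a layout, put $k_g=k(\cdot-x_g)$. Unlinked sites then satisfy $k_gk_{g'}=0$. For a link between $g$ and $g'$ and for $w,w'\ge0$, define
$$\Gamma:=\frac12\int|k_g-k_{g'}|,\qquad\Delta(w,w'):=\int|wk_g-w'k_{g'}|-\Gamma\cdot(w+w').$$
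We suppress the dependence on the link. The next lemma says that overlapping noise penalizes unequal weights.

**Lemma 2.2** (Overlap)**.** *We have $\Delta(w,w)=0$. There is an absolute constant $K\ge0$, equal to zero for uniform noise, such that*
$$\Delta(w,w')\ge\tau|w-w'|-K\tau^2(w+w')\qquad\text{for all }0\le\tau\le2^{-16}.$$

*Proof.* See Appendix A.1. □

**Proposition 2.3** (Reduction)**.** *Fix a skeleton with a layout in $\mathbb Z^d$ and let $0<\gamma\le1$. There are $N=2P$ covariates in $\mathbb R^d$ with the following property. If $\epsilon\le c(\gamma\sqrt r)^\alpha$, then any $\epsilon$-accurate algorithm of cost $Q$ yields a test which inspects the data of at most $20Q$ ports and classifies each idle or $\gamma$-active network correctly with probability at least $9/10$.*

*Proof.* Color the sites with $9$ colors so that linked sites differ. Color the links with $113$ colors so that two links of the same color have no equal or linked endpoints. Greedy coloring achieves this, since a site has at most $8$ neighbors and a link conflicts with at most $112$ others. Reserve four coordinates of $\mathbb R^n$ for each site color. Reserve two coordinates, indexed by $s=\pm1$, for each link color. This uses $36+226=n$ coordinates. Orient the links arbitrarily.

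Let $\tau=2^{-16}$ for uniform noise, and $\tau=\min\{2^{-16},1/(32K)\}\gamma\sqrt r$ otherwise. Put $\vartheta=\tau\gamma\sqrt r/8$. Then
$$K\tau^2\le\vartheta/4,\qquad\vartheta\ge c(\gamma\sqrt r)^\alpha.$$

For each port $p$ of a site $g$ and each $s=\pm1$, create a sample $(p,s)$ with covariate $x_g$. Its vector $A$ equals $s\tau a_p$ on the four coordinates of the color of $g$. If $p$ lies in a link, then $A$ also has an entry in coordinate $s$ of that link's color, equal to $+1$ at the tail and $-1$ at the head. All other entries vanish. Finally, let
$$B=\Gamma_p+s\tau b_p,\qquad D=s\tau b'_p-\vartheta,$$
where $\Gamma_p$ is the constant $\Gamma$ of the link at $p$, or zero if $p$ is free. This outcome lies in $\Xi$ and is determined by the skeleton and the data of the single port $p$.

The attainable vectors $L(z_0,z)$ form a bounded convex subset of $\mathbb R^N$, and $\mathcal W_r$ is convex and compact. We may thus exchange the infimum and maximum in (1) and minimize over the plan pointwise. This gives $V=\frac12+U/(4n+8)$, where $U(z_0)=\max_{w\in\mathcal W_r}G(z_0,w)$ and
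$$NG(z_0,w)=\sum_iw_i(B_i+D_iz_0)-\int\Big\|\sum_iw_ik(y-x_i)A_i\Big\|_1\,\mathrm dy.$$
Put $u_p=w_{p,+}-w_{p,-}$. Within one coordinate of the integrand, different sites or links contribute on disjoint sets. Hence
$$NG(z_0,w)=-N\vartheta z_0+\tau\Phi(z_0,u)+\sum_{\text{links }\{p,p'\}}\Big[\tau|u_p-u_{p'}|-\sum_{s}\Delta(w_{p,s},w_{p',s})\Big].\tag{3}$$
By Lemma 2.2 the last sum is at most $K\tau^2\sum_iw_i\le N\vartheta/4$. It vanishes if the weights agree across all links.

Suppose that the network is idle. Then $U(1)\le-3\vartheta/4$, while $w=\mathbf 1$ gives $U(z_0)\ge-\vartheta z_0$. Every $z_0<\frac12$ is therefore suboptimal for $U$ by at least $\vartheta/4$.

Suppose that the network is $\gamma$-active. Then $U(0)\le\vartheta/4$. The weights $w_{p,s}=1+s\sqrt r\,\bar u_p/4$ lie in $\mathcal W_r$, because $\varphi(t)\le8(t-1)^2$ on $[\frac12,\frac32]$. They give $u=\sqrt r\,\bar u/2$. For $z_0\ge\frac12$, Equation (3) now yields
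$$U(z_0)\ge-\vartheta+\tau\gamma\sqrt r/4=\vartheta.$$
Every such $z_0$ is suboptimal for $U$ by at least $3\vartheta/4$.

The test runs the algorithm and answers "active" if $\hat z_0\ge\frac12$. If $\epsilon\le\vartheta/(80(4n+8))$, Markov's inequality bounds its error by $1/20$. Stopping it when it is about to exceed $20Q$ reads adds at most $1/20$. □

**Remark 2.4** (Second-Stage Solves)**.** *The second-stage problems of Van Parys and Bennouna (2022) minimize $\sum_iw_ik(y-x_i)\ell(z_0,\cdot,\xi_i)$ at a given point $y$. The sites with $k_g(y)>0$ are pairwise linked. Both skeletons below are bipartite, so at most two sites, and hence $32$ samples, take part. Up to a factor $32$, our lower bounds thus apply to the total number of reads and second-stage solves.*

Both of our networks are *circuits*. The ports of each site are split equally into inputs and outputs, and each link joins an output to an input. Each site carries an orthogonal matrix $O_g$. A *flow* is a vector $\bar u$ which agrees across links and satisfies $\bar u_{\mathrm{out}(g)}=O_g\bar u_{\mathrm{in}(g)}$ at every site.

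**Lemma 2.5** (Flows)**.** *If $\bar u\in[-1,1]^P$ is a flow, then every $u\in\mathbb R^P$ satisfies*
$$\sum_{\text{free inputs}}\bar u_pu_p-\sum_{\text{free outputs}}\bar u_pu_p\le\sum_g\|u_{\mathrm{out}(g)}-O_gu_{\mathrm{in}(g)}\|_1+\sum_{\text{links}}|u_p-u_{p'}|.$$
*Both sides vanish if $u$ is a flow too.*

*Proof.* By orthogonality, at each site we have $\bar u_{\mathrm{in}}^\top u_{\mathrm{in}}-\bar u_{\mathrm{out}}^\top u_{\mathrm{out}}=\bar u_{\mathrm{out}}^\top(O_gu_{\mathrm{in}}-u_{\mathrm{out}})$. Sum over the sites. The two ports of a link contribute $\pm\bar u_p(u_p-u_{p'})$ to the left side of the sum. Now use $|\bar u_p|\le1$. □

### 2.2 Dependence on the Accuracy

For a sharp exponent we need a flow whose entries all have the same size. We use Grover's diffusion matrix $H=\frac12\mathbf 1\mathbf 1^\top-I\in\mathbb R^{4\times4}$, which is orthogonal. Let $\mathcal S$ consist of the eight vectors in $\{\pm1\}^4$ whose entries have product one. The matrix $H$ fixes the two constant vectors of $\mathcal S$ and negates the other six. If $s$ is uniform on $\mathcal S$, then $\mathbb Es=0$ and $\mathbb Ess^\top=I$. The eight entries of $(s,Hs)$ are therefore uniform signs, and any two have correlation $0$ or $\pm\frac12$.

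**Skeleton** Fix an integer $R\ge1$ and put $T=2R+2$. There is a finite $8$-regular graph of girth greater than $2R$ (Erdős and Sachs 1963). Orient it along Euler tours, so that every vertex has four incoming and four outgoing arcs.

The sites are the pairs $(t,v)$ of a layer $t\in\{1,\dots,T\}$ and a vertex $v$. Each has four inputs and four outputs. For each arc $v\to v'$ and each $t<T$, link an output of $(t,v)$ to an input of $(t+1,v')$. The free ports are the $W$ inputs of layer $1$ and the $W$ outputs of layer $T$, and $P=2TW$. Links between layers $R+1$ and $R+2$ are called *central*. A *wire* is a link or a free port.

A cycle of the skeleton projects to a closed nonbacktracking walk of the same length. Hence the skeleton also has girth greater than $2R$. It has a layout with one coordinate per site, namely $x_g=2\mathbf e_g+\sum_{g'\text{ linked to }g}\mathbf e_{g'}$.

**Hidden Data** Fix a sign $\sigma$. Each site independently draws $s_g$ uniformly from $\mathcal S$. Its inputs receive the values $s_g$ and its outputs the values $Hs_g$. Denote the value at port $p$ by $\pi_p$. The *label* of a wire is the product of the values at its one or two ports, multiplied by $\sigma$ if the wire is central. Let $\mathbb P_\sigma$ be the law of the labels, and let $\beta_p$ be the label of the wire at $p$.

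Set $O_g=H\operatorname{diag}(\beta_p:p\in\mathrm{in}(g))$, and choose the $a_p$ so that $\sum_{p\in g}a_pu_p=u_{\mathrm{out}(g)}-O_gu_{\mathrm{in}(g)}$. Put $b=0$. Put $b'_p=1$ at free inputs, $b'_p=\beta_p$ at free outputs and $b_p'=0$ elsewhere. The data of each port depend on at most one label.

**Lemma 2.6.** *The network is idle if $\sigma=-1$, and $1/(2T)$-active if $\sigma=1$.*

*Proof.* Let $\sigma_g=1$ in layers up to $R+1$ and $\sigma_g=\sigma$ in later layers. Put $\bar u_p=\sigma_g\pi_p$ at the outputs of $g$ and $\bar u_p=\sigma_g\beta_p\pi_p$ at its inputs. A link $\{p,p'\}$ between $g$ and $g'$ has label $\sigma_g\sigma_{g'}\pi_p\pi_{p'}$, so $\bar u$ is a flow with entries $\pm1$. It equals $b'$ at free inputs and $\sigma b'$ at free outputs.

If $\sigma=-1$, Lemma 2.5 applied to $z_0\bar u$ gives $\Phi\le0$. If $\sigma=1$, then $\Phi(0,\cdot)\le0$ and $\Phi(z_0,\bar u)=2Wz_0\ge P/(2T)$ for $z_0\ge\frac12$. □

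An algorithm knows the skeleton and can query along cycles, or along a path through all layers. Large girth alone therefore does not make its answers independent of $\sigma$. The following bound holds for every possible set of answers, and so it applies to adaptive algorithms.

**Lemma 2.7** (Indistinguishability)**.** *Let the event $\mathcal A$ prescribe the labels on a set $S_0$ of at most $q$ wires. Then*
$$\mathbb P_-(\mathcal A)\ge\left(1-8q^3(5/6)^R\right)\mathbb P_+(\mathcal A).$$

*Proof.* We may assume that $q\ge1$ and $\mathbb P_+(\mathcal A)>0$. Two uniform signs with correlation $\rho$ have as their law a mixture of two laws. With weight $1-|\rho|$ they are independent. With weight $|\rho|$ they are *tied*, meaning that they are uniform and their product is the sign of $\rho$.

A *state* consists of a set $S\subseteq S_0$ and a set $J$ of marked sites. The degree of a site is its number of wires in $S$, and marked sites will have degree at most two. In a state, the sites draw their values independently. Marked sites of degree two use the tied law on their two ports in $S$, and all other sites use their original law. Let $\Lambda_\sigma(S,J)$ be $2^{|S|}$ times the probability that the labels on $S$ are as prescribed. We simplify states by two rules.

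(a) If a site has degree one, delete its wire. The label of that wire contains a uniform sign independent of everything else, so $\Lambda_\sigma$ is unchanged.

(b) Suppose that an unmarked site $g$ has degree two, and that its two values have correlation $\rho$. Let $S'$ be $S$ without the two wires of $g$. The mixture above gives
$$\Lambda_\sigma(S,J)=(1-|\rho|)\Lambda_\sigma(S',J)+|\rho|\Lambda_\sigma(S,J\cup\{g\}),\tag{4}$$
where the second term is omitted if $\rho=0$. The tied law has density at most two with respect to the independent law. Hence
$$\Lambda_\sigma(S,J\cup\{g\})\le2\Lambda_\sigma(S',J).\tag{5}$$

Starting from $(S_0,\emptyset)$, apply these rules in a fixed order until neither applies. We obtain a finite tree of states and an expansion
$$2^{|S_0|}\mathbb P_\sigma(\mathcal A)=\sum_{\text{leaves }l}\omega_l\Lambda_\sigma(l).$$
The tree and the weights $\omega_l\ge0$ do not depend on $\sigma$. Call a leaf *bad* if it retains a central link. At all other leaves $\Lambda_+=\Lambda_-$. It suffices to show that a leaf drawn with probability proportional to $\omega_l\Lambda_+(l)$ is bad with probability at most $8q^3(5/6)^R$.

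Such a leaf is drawn by walking down the tree and choosing between the terms of (4) in proportion to their size. By (5) and $|\rho|\le\frac12$, the deletion term always has probability at least $\frac13$. Along a branch, rule (b) is applied at most once to each site. We can thus drive the walk by independent uniform variables $\zeta_g\in[0,1]$, deleting exactly when $\zeta_g$ is at most the current deletion probability. Every marked site then has $\zeta_g>\frac13$.

Consider a bad leaf. No site has degree one, every site of degree two is marked, and some site $g_0$ in layer $R+1$ has positive degree. Sites at distance less than $R$ from $g_0$ have no free ports. Every nonbacktracking path in $S$ that starts at $g_0$ and is shorter than $R$ can therefore be extended. By the girth condition, the paths of length $R$ from $g_0$ have distinct endpoints, so there are at most $2q$ of them.

Walk from $g_0$, always taking a continuation with the fewest completions to length $R$. The number of completions at least halves at each site of degree three or more. At most $\log_2(2q)$ of the first $R$ sites of the resulting path thus have such a degree, and the others are marked.

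Consequently $S_0$ contains a path of length $R$ on which the number $X$ of sites with $\zeta_g\le\frac13$, among its first $R$ sites, is at most $\log_2(2q)$. For a fixed path, this has probability at most $2q\,\mathbb E2^{-X}=2q(5/6)^R$. A path of length $R$ is determined by its two ends, so $S_0$ contains at most $(2q)^2$ of them. A union bound completes the proof. □

**Theorem 2.8** (Exponential Lower Bound)**.** *Consider problem (2) with cubical noise, let Assumption 1.2 hold, and let $0<\epsilon\le cr^{\alpha/2}$. There are $N$, $d$ and covariates for which every $\epsilon$-accurate algorithm has cost at least*
$$\exp\left(c\sqrt r/\epsilon^{1/\alpha}\right).$$

*Proof.* Put $\gamma=1/(4R+4)$, with $R$ the largest integer for which Proposition 2.3 applies. Then $R\ge c\sqrt r/\epsilon^{1/\alpha}$, and $R$ exceeds any prescribed constant if the constant in the hypothesis is small enough.

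By Lemma 2.6, an algorithm of cost $Q$ yields a test which reads at most $q=\lfloor20Q\rfloor$ labels and finds $\sigma$ with probability at least $9/10$. Once its internal randomness is fixed, the event that it answers "active" is a disjoint union of events as in Lemma 2.7. Summing over these events and averaging gives
$$\tfrac1{10}\ge\tfrac9{10}\left(1-8q^3(5/6)^R\right).$$
Hence $20Q\ge q\ge\frac13(6/5)^{R/3}$, which proves the claim. □

### 2.3 Dependence on the Sample Size

The previous construction uses covariates of large dimension, and it does not show that nearly all samples are needed. A different circuit addresses both points, at the expense of logarithmic factors.

**Lemma 2.9** (Moment Matching)**.** *Let $T\ge2$ be an integer and $\delta=T^{-2}$. There are symmetric laws $\mu_0$ on $[-1,1]$ and $\mu_1$ on $[-1-\delta,1+\delta]$ whose first $T$ moments agree and for which $\mu_1(\{\pm(1+\delta)\})\ge\frac12$.*

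*Proof.* See Appendix A.2. □

**Theorem 2.10** (Nearly Linear Lower Bound)**.** *Consider problem (2) with cubical noise, and let Assumption 1.2 hold with $r>0$. For every sufficiently large integer $T$ there are $N=4T2^T$ covariates in dimension $T+1$ with the following property. If $\epsilon\le c(\sqrt r/\log^4N)^\alpha$, every $\epsilon$-accurate algorithm has cost at least $cN/\log^5N$.*

*Proof.* We use the butterfly circuit of the Walsh–Hadamard transform on $W=2^T$ wires. A site in layer $t\in\{1,\dots,T\}$ is an edge of the cube $\{0,2\}^T$ in direction $t$. It has one input and one output for each endpoint of that edge, and it carries the matrix
$$O_g=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
Sites in consecutive layers are linked if their edges share an endpoint, through the ports of that endpoint. Thus $P=2TW$.

Place each site at the point $(t,\text{midpoint of its edge})\in\mathbb Z^{T+1}$. Linked sites differ by $\pm1$ in three coordinates. Unlinked sites in equal or consecutive layers differ by $2$ in a cube coordinate, and all other pairs differ by at least $2$ in $t$. This is a layout.

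Let $U_t$ be the orthogonal matrix which maps the free inputs of a flow to its outputs in layer $t$, with $U_0=I$. All entries of $U:=U_T$ equal $\pm W^{-1/2}$.

*The network.* Put $\delta=T^{-2}$, $M=3\sqrt T$ and $\varsigma=\delta/(8M)$. Under hypothesis $j\in\{0,1\}$, draw $s\in\mathbb R^W$ with independent entries of law $\mu_j$. Draw an independent standard Gaussian vector $\zeta$, and set
$$v=s+\varsigma\zeta,\qquad f=U^\top v.$$
At a free input $p$, let $b_p$ be $f_p/(2M)$ clipped to $[-\frac12,\frac12]$, and let $b_p'=\delta b_p$. At all other ports let $b_p=b'_p=0$. Two rows of the $a_p$ encode $u_{\mathrm{out}(g)}-O_gu_{\mathrm{in}(g)}$. In the last layer the other two rows encode $(1+5\delta/4)u_{\mathrm{out}(g)}/(2M)$, and elsewhere they vanish. The data of each port depend on at most one coordinate of $f$.

Let $\chi_l=\operatorname{sign}(s_l)$ if $|s_l|=1+\delta$, and $\chi_l=0$ otherwise. Every entry of $\zeta$, $U_tU^\top v$ and $U_tU^\top\chi$ is centered and subgaussian with variance proxy at most $2$. It exceeds $M$ in absolute value with probability at most $2e^{-9T/4}$. By a union bound, all these entries lie in $[-M,M]$ with probability $1-o(1)$ as $T\to\infty$. Under hypothesis $1$, the vector $\chi$ also has at least $W/4$ nonzero entries with probability $1-o(1)$.

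On these events no clipping occurs, and the flow with inputs $(1+\delta z_0)f/(2M)$ lies in $[-1,1]^P$. Write $u_{\mathrm{out}}$ for the restriction of $u$ to the free outputs. Lemma 2.5 gives
$$2M\,\Phi(z_0,u)\le(1+\delta z_0)\,v^\top u_{\mathrm{out}}-(1+5\delta/4)\|u_{\mathrm{out}}\|_1,\tag{6}$$
with equality if $u$ is a flow.

Under hypothesis $0$ we have $\|v\|_\infty\le1+\delta/8$. Since $(1+\delta)(1+\delta/8)\le1+5\delta/4$, the network is idle.

Under hypothesis $1$ we have $\|v\|_\infty\le1+9\delta/8$, so $\Phi(0,\cdot)\le0$. Let $\bar u\in[-1,1]^P$ be the flow with outputs $\chi/M$. We have $\chi_lv_l\ge1+7\delta/8$ whenever $\chi_l\ne0$. For $z_0\ge\frac12$, equality in (6) yields
$$\Phi(z_0,\bar u)\ge\frac1{2M^2}\cdot\frac W4\cdot\frac\delta8=\frac P{1152\,T^4}.$$
The network is thus $\gamma$-active with $\gamma=1/(1152T^4)$. By Proposition 2.3, an algorithm of cost $Q$ gives a test which reads at most $20Q$ coordinates of $f$ and whose acceptance probabilities under the two hypotheses differ by at least $0.8-o(1)$.

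*Indistinguishability.* We show that $q=\lfloor TW\varsigma^2/100\rfloor$ coordinates cannot achieve this. We may assume that the test is deterministic and reads exactly $q$ distinct coordinates. Change the laws of $s_1,\dots,s_W$ from $\mu_0$ to $\mu_1$ one at a time. When changing $s_l$, condition on the other entries of $s$. Then
$$f_p=f_p^0+s_lU_{lp}+\varsigma\zeta_p',$$
where $f^0$ is fixed and $\zeta'$ is standard Gaussian. Relative to $s_l=0$, the likelihood ratio of the transcript at $s_l=a$ is $\exp(aY-a^2\rho/2)$, where
$$Y=\sum_{p\text{ read}}U_{lp}(f_p-f_p^0)/\varsigma^2,\qquad\rho=\frac q{W\varsigma^2}\le\frac T{100}.$$
When $s_l=0$, each summand of $Y$ is centered Gaussian with variance $1/(W\varsigma^2)$ given the past, whichever coordinate is chosen. Hence $Y$ is centered Gaussian with variance $\rho$. The squared $L^2$ distance between the two mixed likelihood ratios is therefore
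$$\iint e^{\rho aa'}\,\mathrm d(\mu_1-\mu_0)(a)\,\mathrm d(\mu_1-\mu_0)(a')=\sum_{m>T}\frac{\rho^m}{m!}\Big(\int a^m\,\mathrm d(\mu_1-\mu_0)\Big)^2\le4\sum_{m>T}\Big(\frac{4e\rho}m\Big)^m\le9^{-T}.$$
Each of the $2^T$ changes moves the acceptance probability by at most $3^{-T}$, so the total change tends to zero. It follows that
$$20Q>q=\left\lfloor\frac W{57600\,T^4}\right\rfloor\ge\frac{cN}{\log^5N}.\qquad\square$$

## 3 Upper Bounds

We now match the exponent of Theorem 2.8 for uniform noise. In this section Assumptions 1.1 and 1.2 hold, and the noise density is arbitrary. We construct an iteration with $O(\sqrt r/\epsilon)$ rounds. We then evaluate it by sampling, in such a way that each round multiplies the cost by an absolute constant.

Until Theorem 3.5, fix $0<\eta\le\frac1{10}$ and assume that $r\ge\eta^2$. Assume also one of the following:

- $r\le\eta/8$, in which case we put $I=[\frac12,\frac32]$;
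- $\varphi(t)=(t-1)^2$, in which case we put $I=[0,1/\eta]$.

In both cases $I\subseteq[0,1/\eta]$. On $I$ we have $\varphi''\ge\frac14$, $|\varphi'|\le2/\eta$ and $\varphi\le\eta^{-2}$.

### 3.1 Duality

For $\lambda\ge\eta/r$ define $\psi_\lambda(a)=\max_{t\in I}\{ta-\lambda\varphi(t)\}$. The maximizer is $\psi_\lambda'(a)$. It is nondecreasing and $4/\lambda$-Lipschitz in $a$, and $\psi'_\lambda(0)=1$.

For $|a|\le1$, the maximum over $I$ is also the maximum over $\mathbb R_+$. In the first case this holds because $\lambda\ge8$, so that $\lambda\varphi'(\frac12)\le-1$ and $\lambda\varphi'(\frac32)\ge1$. In the second case the maximizer over $\mathbb R_+$ is at most $1+1/(2\eta)\le1/\eta$.

For $\theta=(z_0,\lambda,\nu)$ in $\Theta:=Z_0\times[\eta/r,2/r]\times[0,1]$, define
$$\mathcal L(\theta,z,w):=\ell_0(z_0)+\nu+\lambda r+\langle w,L(z_0,z)-\nu\mathbf 1\rangle-\lambda\bar\varphi(w),$$
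$$F(\theta):=\inf_z\max_{w\in I^N}\mathcal L(\theta,z,w),\qquad F(\theta;w):=\inf_z\mathcal L(\theta,z,w).$$
Clearly $F(\theta;w)\le F(\theta)$ for $w\in I^N$.

**Lemma 3.1.** *We have $V(z_0)\le F(z_0,\lambda,\nu)$ on $\Theta$, and $\inf_\Theta F\le\min V+\eta$.*

*Proof.* The first claim is weak duality, since the maximum over $I^N$ equals the maximum over $\mathbb R_+^N$.

For the second, fix $z_0$ and $z$. Write $f=L(z_0,z)$ and $m=\max_{w\in\mathcal W_r}\langle w,f\rangle\le1$. As $w=\mathbf 1$ is a Slater point, there is $\lambda^\star\ge0$ such that $\langle w,f\rangle+\lambda^\star(r-\bar\varphi(w))\le m$ for all $w\in I^N$ of mean one. Taking $w=\mathbf 1$ shows that $\lambda^\star\le1/r$.

Let $\lambda=\lambda^\star+\eta/r$. By the intermediate value theorem, the weights $w_i=\psi'_\lambda(f_i-\nu)$ have mean one for some $\nu\in[0,1]$. These weights maximize $\mathcal L(\theta,z,\cdot)$, with value
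$$\ell_0(z_0)+\langle w,f\rangle+\lambda(r-\bar\varphi(w))\le\ell_0(z_0)+m+\eta.$$
Now minimize over $z_0$ and $z$. □

### 3.2 Saddle Point Iteration

Fix $\theta\in\Theta$ and put $T=\lceil3\sqrt r/\eta\rceil$. Start from a constant plan $z^0$ and from $s^0=0\in\mathbb R^N$. With $f^t=L(z_0,z^t)-\nu\mathbf 1$, define for $t=1,\dots,T$
$$\begin{aligned}
w_i^t&=\psi_\lambda'\Big(\tfrac2{t+1}(s_i^{t-1}+f_i^{t-1})\Big),\qquad v^t_i=\tfrac{\lambda t}8w^t_i,\\
z^t(y)&=\arg\min_{\zeta\in Z}\ \mathbb E\big[v^t_{\tilde\imath}\,\ell(z_0,\zeta,\xi_{\tilde\imath})\mid\tilde y=y\big]+\tfrac12|\zeta-z^{t-1}(y)|^2,\\
s^t&=\tfrac t{t+1}(s^{t-1}+f^t).
\end{aligned}\tag{7}$$
Let $A_t=t(t+1)/2$ and $\bar w(\theta)=\sum_{t=1}^Ttw^t/A_T$.

**Lemma 3.2** (Convergence)**.** *We have $F(\theta)\le F(\theta;\bar w(\theta))+\eta$.*

*Proof.* Put $S^t=(t+1)s^t=\sum_{j=1}^tjf^j$ and $\Psi_t(S)=\max_{w\in I^N}\{\langle w,S\rangle-A_t\lambda\bar\varphi(w)\}$. For $t\ge1$, the gradient of $\Psi_t$ is $4/(\lambda A_t)$-Lipschitz, and it equals $w^t$ at $S^{t-1}+tf^{t-1}$. Hence
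$$\begin{aligned}\Psi_t(S^t)&\le\langle w^t,S^t\rangle-A_t\lambda\bar\varphi(w^t)+\frac{2t^2}{\lambda A_t}\|f^t-f^{t-1}\|^2\\&\le\Psi_{t-1}(S^{t-1})+t\big(\langle w^t,f^t\rangle-\lambda\bar\varphi(w^t)\big)+\frac4\lambda\|z^t-z^{t-1}\|^2.\end{aligned}$$
The second inequality uses $\|f^t-f^{t-1}\|\le\|z^t-z^{t-1}\|$, which follows from Assumption 1.1 and Jensen's inequality.

For any plan $z$, strong convexity of the problem defining $z^t(y)$ gives, after integration,
$$t\langle w^t,L(z_0,z^t)-L(z_0,z)\rangle\le\frac4\lambda\left(\|z-z^{t-1}\|^2-\|z-z^t\|^2-\|z^t-z^{t-1}\|^2\right).$$
Combine the two bounds and sum over $t$. Convexity of $\varphi$ then yields
$$\ell_0(z_0)+\nu+\lambda r+\Psi_T(S^T)/A_T\le\mathcal L(\theta,z,\bar w(\theta))+\frac4{\lambda A_T}.$$
Since $\ell$ is convex and the weights are nonnegative, the left side is at least $\max_w\mathcal L(\theta,\bar z,w)\ge F(\theta)$, where $\bar z=\sum_ttz^t/A_T$. Finally, $4/(\lambda A_T)\le8r/(\eta T^2)\le\eta$. □

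### 3.3 Computation

Replacing each expectation in (7) by a batch of polynomial size would put a factor $\log(1/\eta)$ into the exponent. We avoid this by requesting most recursive evaluations at low accuracy.

Put $M=\eta^{-4}$. As $\lambda\le2\eta^{-2}$ and $T\le4/\eta$, we have $0\le v_i^t\le M$. We say that a function has *price* $\kappa\ge1$ if, at every argument and for every integer $j\ge0$, it can be estimated with root mean squared error at most $M2^{-j}$ using at most $\kappa16^j$ reads in expectation. We call this an estimate at level $j$. All calls use fresh randomness.

**Lemma 3.3** (Proximal Steps)**.** *Let $\tilde\omega$ be a random variable that can be sampled for free, and let $v(\omega)\in[0,M]$ have price $\kappa$. Let $g(\cdot,\omega)$ be convex and $1$-Lipschitz on a compact convex set $D$ of diameter at most one. Suppose that one read provides a subgradient $g'$ of norm at most one. Then*
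$$a\in D\mapsto\arg\min_{\zeta\in D}\ \mathbb E[v(\tilde\omega)g(\zeta,\tilde\omega)]+\tfrac12|\zeta-a|^2$$
*has price $C\kappa$, with estimates in $D$.*

*Proof.* Fix $j$ and put $J=j+4$. Given $\omega$, let $\hat v_l$ denote an estimate of $v(\omega)$ at level $l$, with $\hat v_0=0$. With probability $8^{-l}$, for $l=1,\dots,J$, return $\tilde v=8^l(\hat v_l-\hat v_{l-1})$. With the remaining probability return $\tilde v=0$. The mean telescopes, so
$$|\mathbb E\tilde v-v(\omega)|\le M2^{-J},\qquad\mathbb E\tilde v^2\le\sum_{l=1}^J8^l\cdot9M^24^{-l}\le18M^22^J.$$
The expected number of reads is at most $\sum_{l\le J}8^{-l}\cdot2\kappa16^l\le4\kappa2^J$.

Run $8^J$ projected stochastic subgradient steps. At step $m\ge1$, draw a fresh $\tilde\omega$ and use the step length $\gamma_m=2/(m+1)$ and the stochastic subgradient $\tilde v\,g'(\zeta_m,\tilde\omega)+\zeta_m-a$. Its second moment is at most $38M^22^J$. Its conditional mean lies within $M2^{-J}$ of a subgradient $G$ of the objective. By strong convexity, $G^\top(\zeta_m-\zeta^\star)\ge|\zeta_m-\zeta^\star|^2$, where $\zeta^\star$ is the minimizer. Therefore $e_m=\mathbb E|\zeta_m-\zeta^\star|^2$ satisfies
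$$e_{m+1}\le(1-\gamma_m)e_m+\gamma_mM^24^{-J}+38\gamma_m^2M^22^J.$$
Subtract $M^24^{-J}$, multiply by $m(m+1)$ and sum. The final mean squared error is at most
$$M^24^{-J}+152M^22^J8^{-J}=153M^24^{-J}\le M^24^{-j}.$$
The total expected number of reads is at most $5\kappa16^J=5\cdot16^4\kappa16^j$. □

**Lemma 3.4** (Local Evaluation)**.** *For any $\theta$ and $i$, an estimate in $I$ of $\bar w_i(\theta)$ with root mean squared error at most $\eta^4/5$ can be computed with at most $\eta^{-C}C^T$ expected reads.*

*Proof.* Suppose that a known map is $1$-Lipschitz in each of two arguments of price $\kappa$. Its value has price $32\kappa$, since it suffices to estimate both arguments one level higher. This rule applies to $s_i^t$. It also applies to $v_i^t$, whose Lipschitz constant in $s_i^{t-1}$ and in $f_i^{t-1}$ is at most
$$\frac{\lambda t}8\cdot\frac4\lambda\cdot\frac2{t+1}\le1.$$

To estimate $z^t(y)$ at level $j$, first estimate $z^{t-1}(y)$ at level $j+1$. Then apply Lemma 3.3 at level $j+1$, with that estimate as $a$ and with $\tilde\omega$ distributed as $\tilde\imath$ given $y$. Proximal maps are nonexpansive, so the two errors add.

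Next, for fixed $i$, the function $y\mapsto\ell(z_0,z^t(y),\xi_i)$ has price at most one more than $z^t$. Its mean given $\tilde\imath=i$ is the minimizer in Lemma 3.3 for $D=[0,1]$, $g(\zeta,\omega)=-\zeta$ and $a=0$. This gives $f_i^t$.

Each round of (7) thus multiplies the largest price by an absolute constant, and all iterates have price $C^T$. Finally, $\bar w_i=\frac8{\lambda A_T}\sum_tv_i^t$ and $\frac{8T}{\lambda A_T}\le8/\eta$. It suffices to estimate each $v_i^t$ with error $\eta^5/40$, which requires a level $j=O(\log(1/\eta))$, and to project the result onto $I$. □

We will also use the following regret bound (Zinkevich 2003). Let $g_1,\dots,g_m$ be convex and $G$-Lipschitz on a compact convex set of diameter at most $D$. Projected subgradient descent with step length $D/(G\sqrt m)$ produces points $\zeta_j$, each depending only on $g_1,\dots,g_{j-1}$, such that
$$\frac1m\sum_jg_j(\zeta_j)\le\min_\zeta\frac1m\sum_jg_j(\zeta)+\frac{GD}{\sqrt m}.\tag{8}$$

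**Theorem 3.5** (Upper Bound)**.** *Let Assumptions 1.1 and 1.2 hold and let $0<\epsilon\le1$. Suppose that $\varphi(t)=(t-1)^2$ or that $\epsilon\ge80r$. For all covariates and every noise density, there is an $\epsilon$-accurate algorithm of cost at most*
$$(C/\epsilon)^C\exp\left(C\sqrt r/\epsilon\right).$$
*The bound does not depend on $N$, $h$ or any dimension.*

*Proof.* Put $\eta=\epsilon/10$, and suppose first that $r\ge\eta^2$. The standing assumptions of this section then hold.

We run projected subgradient descent on $\Theta$ with random objectives. At the iterate $\theta_l$, sample $\tilde y$. Given $\tilde y$, sample $m=\lceil\eta^{-4}\rceil$ independent indices $i_1,\dots,i_m$ from the conditional law of $\tilde\imath$. Read their outcomes, and compute estimates $\hat w_j$ of $\bar w_{i_j}(\theta_l)$ by Lemma 3.4. For $\theta=(z_0,\lambda,\nu)$ define
$$\hat F_l(\theta)=\ell_0(z_0)+\nu+\lambda r+\min_{\zeta\in Z}\frac1m\sum_{j=1}^m\Big[\hat w_j\big(\ell(z_0,\zeta,\xi_{i_j})-\nu\big)-\lambda\varphi(\hat w_j)\Big].$$
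This function is convex and $2\eta^{-2}$-Lipschitz. We claim that for each $\theta\in\Theta$,
$$\Big|\mathbb E\big[\hat F_l(\theta)\mid\theta_l\big]-F(\theta;\bar w(\theta_l))\Big|\le2\eta.\tag{9}$$

Each summand is $(1+4\eta^{-3})$-Lipschitz in $\hat w_j$. Replacing the estimates by the exact weights thus changes the expectation by at most $\eta$. Given $\tilde y$, the summands are then independent, identically distributed, convex and $1/\eta$-Lipschitz in $\zeta$. By Jensen's inequality, the expected minimum of their average is at most the minimum of their expectation. Taking expectations in (8) shows that it is smaller by at most $1/(\eta\sqrt m)\le\eta$. Averaging over $\tilde y$ proves (9), since the infimum over plans in $F(\theta;w)$ is computed pointwise.

The set $\Theta$ has diameter at most $3\eta^{-2}$. After $m'=\lceil36\eta^{-10}\rceil$ steps, the last term of (8) for the functions $\hat F_l$ is at most $\eta$. Together with Lemma 3.2, two uses of (9) and $F(\theta;w)\le F(\theta)$, this gives
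$$\frac1{m'}\sum_{l=1}^{m'}\mathbb E[F(\theta_l)]\le F(\theta)+6\eta\qquad\text{for all }\theta\in\Theta.$$
Return the first-stage component of a uniformly chosen iterate. By Lemma 3.1 its expected suboptimality is at most $7\eta$. The cost is at most $mm'(1+\eta^{-C}C^T)$, as required.

If $r<\eta^2$, run the same algorithm with radius $\eta^2\le\eta/8$. For $a\in[0,1]$, the function $t\mapsto(t-1)a-\varphi(t)/\eta$ is maximized in $[\frac12,\frac32]$, where $\varphi(t)\ge(t-1)^2/8$. Its maximum is thus at most $2\eta$. Hence $\langle w,f\rangle\le\langle\mathbf 1,f\rangle+3\eta$ for all $w\in\mathcal W_{\eta^2}$ and $f\in[0,1]^N$. Enlarging the radius therefore raises $V$ by at most $3\eta$, and the total error is at most $10\eta=\epsilon$. □

Combining Theorems 2.8 and 3.5 identifies the complexity.

**Corollary 3.6** (Sharp Exponent)**.** *Let Assumption 1.2 hold. Let $Q(\epsilon,r)$ be the supremum of the least cost of an $\epsilon$-accurate algorithm, taken over all losses satisfying Assumption 1.1 and all covariates, with uniform cubical noise. Suppose that $0<\epsilon\le c\sqrt r$, and that the divergence is Pearson or $\epsilon\ge80r$. Then*
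$$c\,\frac{\sqrt r}\epsilon\ \le\ \log Q(\epsilon,r)\ \le\ C\,\frac{\sqrt r}\epsilon+C\log\frac2\epsilon.$$

## 4 Discussion

### 4.1 Order of Regularization and Robustness

The hardness comes from one modeling choice: the adversary in (1) reweights the samples but not the noise. Suppose instead that the weights may depend on the whole pair $(\tilde\imath,\tilde y)$, with the same divergence budget. The objective can only increase, so it remains an upper bound on the out-of-sample cost of a decision whenever the objective of (1) is one.

The proof of Lemma 3.1 and the enlargement of the radius apply with expectations in place of averages. Under the hypotheses of Theorem 3.5, it is then enough to minimize over $\Theta$ the function
$$\ell_0(z_0)+\nu+\lambda r+\inf_z\mathbb E\left[\psi_\lambda\big(\ell(z_0,z(\tilde y),\xi_{\tilde\imath})-\nu\big)\right].$$
This is a nominal problem with first-stage decision $\theta$. Its loss is jointly convex, being a maximum of jointly convex functions. Its diameters, Lipschitz constants and range are polynomial in $1/\epsilon$. After rescaling, Theorem 3.5 with radius zero solves it at polynomial cost. This more conservative formulation is therefore exponentially cheaper in the worst case.

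### 4.2 Limitations

Some condition of the form $\epsilon\ge Cr$ is necessary in Theorem 3.5 for the Neyman divergence $\varphi(t)=(t-1)^2/t$, even without a second stage. Take $Z_0=[0,1]$, $\Xi=\{0,1\}$, $\ell=\xi z_0$ and $\ell_0=r(1-z_0)/4$. If all outcomes vanish, $V$ has slope $-r/4$. If a single outcome equals one, the adversary can give every other sample the weight $1/(1+r)$, and the slope is at least $r/4$. Accuracy $cr$ thus requires finding one sample among $N$, at cost $\Omega(N)$. This elementary effect is absent for the Pearson divergence, and it does not account for Theorem 2.8 in the range $r\ll\epsilon\ll\sqrt r$.

Our lower bounds concern worst-case data sets in growing covariate dimension, and we have not optimized their constants. They do not rule out fast algorithms for typical samples from a fixed smooth distribution, and they do not cover Gaussian noise. For Epanechnikov and tricubic noise with the Pearson divergence, we place the exponent between $\sqrt{r/\epsilon}$ and $\sqrt r/\epsilon$ but do not determine it.

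## A Proofs

### A.1 Proof of Lemma 2.2

*Proof.* The identity $\Delta(w,w)=0$ is immediate. Coordinates in which $x_g$ and $x_{g'}$ agree integrate out. By symmetry of the noise, we may thus assume that $x_g=0$ and $x_{g'}=\mathbf 1$ in $\mathbb R^m$, with $1\le m\le16$.

For uniform noise, the two cubes overlap in a fraction $2^{-m}$ of their volume. Hence $\Delta(w,w')=2^{-m}|w-w'|$, and $K=0$ suffices.

In the other two cases, draw $y$ from the density $(k_g+k_{g'})/2$ and put
$$X=\frac{k_g(y)-k_{g'}(y)}{k_g(y)+k_{g'}(y)}.$$
Reflection through the midpoint $\mathbf 1/2$ shows that $X$ has a symmetric law. Assume that $w+w'>0$ and let $s=|w-w'|/(w+w')\le1$. Then $\Gamma=\mathbb E|X|$ and
$$\int|wk_g-w'k_{g'}|=(w+w')\,\mathbb E|X+s|=(w+w')\,\mathbb E\max\{|X|,s\}.$$
Consequently
$$\Delta(w,w')=(w+w')\int_0^s\mathbb P(|X|\le t)\,\mathrm dt.$$

Near the midpoint, the density of $y$ is positive and $X$ is smooth. At the midpoint $X$ vanishes. Its gradient there is nonzero, because the one-dimensional density has a nonzero derivative at $\frac12$. Using $X$ as a local coordinate gives $\mathbb P(|X|\le t)\ge c_1t$ for small $t$, and hence for all $t\in[0,1]$ after decreasing $c_1>0$. Only finitely many densities and values of $m$ occur, so $c_1$ is absolute. Therefore
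$$\Delta(w,w')\ge(w+w')\frac{c_1s^2}2\ge(w+w')\Big(\tau s-\frac{\tau^2}{2c_1}\Big),$$
which is the claim with $K=1/(2c_1)$. □

### A.2 Proof of Lemma 2.9

*Proof.* Let $y_j=\cos(j\pi/T)$ for $j=0,\dots,T$. Lagrange interpolation gives numbers $l_j$ with $p(1+\delta)=\sum_jl_jp(y_j)$ for every polynomial $p$ of degree at most $T$. In particular $\sum_jl_j=1$.

Since $1+\delta$ lies to the right of all nodes, $l_j$ has sign $(-1)^j$. Taking for $p$ the Chebyshev polynomial of degree $T$ gives
$$\sum_j|l_j|=\cosh\big(T\operatorname{arcosh}(1+\delta)\big)\le\cosh(T\sqrt{2\delta})=\cosh\sqrt2<3.$$
Hence $S:=\sum_jl_j^+=1+\sum_jl_j^-<2$.

Let $\mu_0$ put mass $l_j^+/S$ at each $y_j$. Let $\mu_1$ put mass $l_j^-/S$ at each $y_j$ and mass $1/S>\frac12$ at $1+\delta$. These are probability laws with the same first $T$ moments. Multiplying both by an independent uniform sign makes them symmetric and preserves the required properties. □
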